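\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm O}
\newcommand{\spn}{\operatorname{span}}

\title{Method of moments for cryo-EM with few radial shells:\\
uniqueness for known and unknown distributions of rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cryo-electron microscopy (cryo-EM), the method of moments seeks a 3-D molecule from low-order statistics of its 2-D projections. Sharon, Kileel, Khoo, Landa and Singer proved that two moments suffice when the distribution of rotations is known and totally non-uniform. At angular band limit $L$, their theorem needs $2L+1$ radial coefficients in the top degree, and its hypotheses were shown to be generic by computer for $L\le100$. We find, up to a constant factor, how much radial information is really needed. For a known generic distribution, \emph{one} generic spherical shell forces uniqueness of the entire molecule, for every $L$. For an unknown generic distribution, $O(\sqrt L)$ generic shells force uniqueness up to rotation and reflection. This order is optimal: with at most $\sqrt L-2$ shells, an open set of molecules fits the same two moments.
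\end{abstract}

\section{Introduction}

A single-particle cryo-EM experiment produces many noisy tomographic projections of a molecule, each taken after an unknown random rotation. When the noise is strong, the rotations cannot be estimated reliably, but averages over the images can. Kam \cite{Kam} proposed to reconstruct the molecule from such averages. Each additional order of moment is expensive to estimate, so one would like to stop at the second. This is impossible for uniformly distributed rotations, where the second moment leaves an orthogonal matrix undetermined in each spherical harmonic degree.

Sharon, Kileel, Khoo, Landa and Singer \cite{SKKLS} showed that non-uniformity can remove the ambiguity. They expand the molecule in spherical harmonics of degree $\ell\le L$, with $S(\ell)$ radial functions in degree $\ell$. Their Theorem~1 recovers it from two moments, by linear algebra, when the distribution is known, is not invariant under in-plane rotations, and has band limit $P\ge2L$. The theorem assumes that each $S(\ell)\times(2\ell+1)$ matrix of coefficients has full column rank. As they point out, this excludes expansions reaching the Nyquist limit, where $S(L)=1$. It also imposes conditions on the distribution, whose genericity they checked for $L\le100$. For unknown distributions, they give numerical evidence of finitely many solutions when $L\le10$.

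Later uniqueness theorems concern other observation models. Kileel, Mickelin, Singer and Xu \cite{KMSX} handle an unknown in-plane uniform distribution, given a second dataset with uniform rotations. Sparsity can also compensate for missing information \cite{BKKMS}. For uniform rotations, three moments give local identifiability \cite{FLSWX}, and global identifiability in a shell model with $S(\ell)-S(\ell+2)\ge3$ \cite{BBEKKS}. Closest to our question, Bendory, Edidin, Katz, Kreymer and Sharon \cite{BEKKS} prove that two moments and just three shells determine a generic signal and an unknown generic distribution, provided that there is \emph{no projection}. This paper asks how many shells are needed when the projection is present.

\subsection{Our contribution}
We prove three results for the first two moments of a single dataset of projections, with rotations distributed generically over $\SO(3)$.
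\begin{itemize}
\item If the distribution is known, one generic shell suffices (Theorem~\ref{thm:known}). Generic uniqueness therefore holds for all $L$ and all $S(\ell)\ge1$, in place of $S(\ell)\ge2\ell+1$.
\item If the distribution is unknown and $L\ge13$, then $C\sqrt L$ generic shells suffice for uniqueness up to $\Or(3)$, where $C$ is an absolute constant (Theorem~\ref{thm:unknown}).
\item If the distribution is unknown, $\sqrt L-2$ shells do not suffice (Theorem~\ref{thm:lower}). In particular, the three-shell theorem of \cite{BEKKS} has no analogue for projections with any bounded number of shells.
\end{itemize}
These are statements about exact moments, with no truncation of the radial expansion of the images. Unlike the theorem of \cite{SKKLS}, they do not come with an efficient algorithm.

The proofs split the second moment according to total in-plane frequency. Different pieces depend on disjoint sets of coefficients of the distribution. We show that some of the pieces leave finitely many candidates, and use the others to eliminate the false ones. This passage from local to global uniqueness resembles Tanigawa's theorem that vertex-redundantly rigid graphs are globally rigid \cite{Tan}. The local step borrows three classical devices: additive bases of square-root size \cite{Roh}, interpolation by successively removing hyperplanes \cite{Hir}, and the rigidity of three common lines \cite{vH}.

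\subsection{Organization}
Section~\ref{sec:mom} sets up the moments. Section~\ref{sec:uniq} states and proves the three theorems, and Section~\ref{sec:disc} discusses their scope. Two lemmas needed for unknown distributions are proved in the appendices.

\section{Method of moments}\label{sec:mom}

\subsection{Image formation model and representation of the volume}
Let $H_\ell$ be the span of the spherical harmonics $Y_\ell^m$, $|m|\le\ell$, and put $V=H_0\oplus\dots\oplus H_L$. The \emph{shell} of a Fourier volume $\widehat\phi$ at radius $\kappa$ is the function $x\mapsto\widehat\phi(\kappa x)$ on $S^2$. A \emph{molecule} is a family of shells in $V$, indexed by a fixed set of radii, finite or infinite. Since $\phi$ is real, its shells satisfy $f(-x)=\overline{f(x)}$; we call such shells \emph{real}.

By the Fourier slice theorem, a shell $f$ contributes to the clean image with rotation $R$ the function
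\[
f\big(R(\cos\varphi,\sin\varphi,0)^T\big)=\sum_{|q|\le L}f_q(R)e^{iq\varphi}.
\]
Define the Wigner matrices by $Y_\ell^m(Rx)=\sum_qU^\ell_{m,q}(R)Y_\ell^q(x)$. For $u=\sum_mu_mY_\ell^m$, write $u[q]=\sum_mu_mU^\ell_{m,q}$. If $f$ has components $f^{(\ell)}\in H_\ell$, then
\begin{equation}\label{eq:fq}
f_q=\sum_{|q|\le\ell\le L,\ \ell\equiv q}\gamma_{\ell,q}\,f^{(\ell)}[q],
\qquad \gamma_{\ell,q}=Y_\ell^q(\tfrac\pi2,0)\ne0 .
\end{equation}
Congruences are modulo $2$ unless stated otherwise, and $f_q=0$ for $|q|>L$. All these functions are polynomials in $R$, so they extend to $G=\SO(3,\C)$.

Multiplying harmonics by powers of $x\cdot x$, we write $f=f^++f^-$, where $f^+$ and $f^-$ are arbitrary ternary forms of degrees $L$ and $L-1$. Put $\xi=\frac12(1,-i,0)^T$ and $\eta=\frac12(1,i,0)^T$. A form $h$ of degree $n$ satisfies
\begin{equation}\label{eq:plane}
h(\alpha R\xi+\beta R\eta)=\sum_{q\equiv n}h_q(R)\,\alpha^{(n+q)/2}\beta^{(n-q)/2}.
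\end{equation}
The rotation $w=\operatorname{diag}(1,-1,-1)$ exchanges $\xi$ and $\eta$, so $f_q(Rw)=f_{-q}(R)$.

The stabilizer of $\eta$ in $G$ is transitive on the isotropic lines other than $\C\eta$. Fix $R_0,\dots,R_L$ in this stabilizer so that the planes $\Pi_j=\spn(R_j\xi,\eta)$ are distinct. On $\Pi_j$, the equation of any other of these planes is a multiple of $\alpha$. Hence
\begin{equation}\label{eq:pencil}
h=0\text{ on }\Pi_0,\dots,\Pi_{j-1}\quad\Longrightarrow\quad h_q(R_j)=0\text{ for }q<2j-n .
\end{equation}
A form of degree $n$ that vanishes on $n+1$ distinct planes is zero.

\subsection{Products of Wigner entries}
Identify $H_\ell$ in the usual way with binary forms of degree $2\ell$, or with polynomials of degree at most $2\ell$ in $z$. Then $Y_\ell^m$ is a nonzero multiple of $z^{\ell-m}$. Let $\pi_i\colon H_\ell\otimes H_{\ell'}\to H_{\ell+\ell'-i}$, $0\le i\le2\min(\ell,\ell')$, be the Clebsch--Gordan projections, and write $\pi_i(Y_\ell^q\otimes Y_{\ell'}^{q'})=c_i(q,q')Y_{\ell+\ell'-i}^{q+q'}$. The product formula for Wigner entries is
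\begin{equation}\label{eq:CG}
u[q]\,v[q']=\sum_ic_i(q,q')\,\pi_i(u\otimes v)[q+q'] .
\end{equation}
We use two classical facts about these projections; see \cite[Chapter 5]{Olv} for transvectants.
\begin{itemize}
\item[(C1)] Up to a nonzero constant, $\pi_i(u\otimes v)$ is the $i$th transvectant. It has the form $\sum_{j=0}^i\lambda_j\,\partial_z^{i-j}u\,\partial_z^jv$ with every $\lambda_j\ne0$. For $i=0,1$ it is proportional to $uv$ and to $\ell'v\,\partial_zu-\ell u\,\partial_zv$. Thus $c_0(q,q')\ne0$, and $c_1(q,q')\ne0$ exactly when $q\ell'\ne q'\ell$. Also $c_i(\ell,-\ell')\ne0$ for every $i$.
\item[(C2)] A tensor, viewed as a polynomial in $z,z'$, is killed by $\pi_0,\dots,\pi_{i-1}$ exactly when $(z-z')^i$ divides it. Take $N$ distinct tensors $Y_\ell^m\otimes Y_{\ell'}^{m'}$ with the same sum $m+m'$. By the Vandermonde determinant, for each $i<N$ some combination of them is killed by $\pi_0,\dots,\pi_{i-1}$ but not by $\pi_i$.
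\end{itemize}

\subsection{Low-order moments}
For $|k|\le2L$, let $p_k=2L$ if $k$ is even and $p_k=2L-1$ if $k$ is odd, and set
\[
W_k=\spn\{U^p_{m,k}:\ |k|\le p\le p_k,\ |m|\le p\}.
\]
We call $k$ the \emph{weight} and $p$ the \emph{level}. By \eqref{eq:fq} and \eqref{eq:CG}, the space $W_k$ contains $f_k$ and all products $f_qg_{k-q}$ with $f,g\in V$.

A probability distribution $\rho$ on $\SO(3)$ defines functionals $\rho_k\in W_k^*$ by integration. After removing the bias due to noise, the first two moments are the numbers
\begin{equation}\label{eq:moments}
\rho_q(f_q)\qquad\text{and}\qquad\rho_k(f_qg_{k-q}),
\end{equation}
where $f$ and $g$ run over the shells of the molecule. We also write $\rho$ for the point $(\rho_k)_k$ of $\mathcal B=\prod_kW_k^*$. For a density $\sum B_{p,u,v}U^p_{u,v}$, the coordinates of $\rho_k$ are nonzero multiples of the $B_{p,u,-k}$ with $p\le p_k$. So different weights involve different coefficients.

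A property is \emph{generic} if it holds off the zero set of a nonzero polynomial $\Delta$. Our conditions are invariant under scaling $\rho$, so $\Delta$ can be taken homogeneous in $\rho$. Real shells and real densities give real forms of $V$ and $\mathcal B$, and strict positivity is an open condition. A generic property therefore holds for almost all real shells and positive probability densities of any fixed band limit $P\ge2L$. To prove genericity, however, we may use complex shells and arbitrary functionals $\rho_k$.

Fix a countable algebraically closed field $\F\subset\C$ containing all the constants above. Call a point \emph{very general} if its coordinates are algebraically independent over $\F$. By Chevalley's theorem, the uniqueness properties below define constructible sets over $\F$. They are thus generic as soon as they hold at a very general point. We also use that the fiber of a polynomial map over $\F$ through a very general point has pure dimension, equal to the nullity of the Jacobian at that point.

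\section{Uniqueness Guarantees}\label{sec:uniq}

We treat known distributions first, then unknown ones, and finally the obstruction for too few shells.

\subsection{Known, totally non-uniform $\rho$}

\begin{theorem}\label{thm:known}
For every $L\ge1$ there is a nonzero polynomial $\Delta$ on $V\times\mathcal B$, homogeneous in $\rho$, with the following property. If a molecule has a shell $f$ with $\Delta(f,\rho)\ne0$, then no other molecule has the same first and second moments under $\rho$.
\end{theorem}

\begin{proof}
We first show that, generically, the linearized equations of even weight,
\begin{equation}\label{eq:lin1}
\rho_k(\dot f_qf_{k-q}+f_q\dot f_{k-q})=0\qquad(k\text{ even, all }q),
\end{equation}
force $\dot f=0$. One example is enough. Choose $f$ with $f_q(R_j)\ne0$ for all $|q|\le L$ and all $j$. For even $j\le L$, let $\rho_{2j}$ and $\rho_{2j+2}$ be evaluation at $R_j$. For odd $j\le L$, let $\rho_{-2j}$ and $\rho_{-2j-2}$ be evaluation at $R_jw$. Weights outside $[-2L,2L]$ are omitted, and no weight is used twice.

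Fix $n\in\{L,L-1\}$ and $j\le n$, and put $e_q=\dot f_q(R_j)/f_q(R_j)$. For either parity of $j$, equations \eqref{eq:lin1} give
\[
e_q+e_{2j-q}=0,\qquad e_q+e_{2j+2-q}=0
\]
whenever the indices lie in $[-L,L]$. It follows that $e_{2j-n}=e_{2j-n+2}=\dots=e_n$ and $e_{2j-n}+e_n=0$, so all these numbers vanish. Let $h$ be the part of $\dot f$ that is a form of degree $n$. If $h$ vanishes on $\Pi_0,\dots,\Pi_{j-1}$, then \eqref{eq:pencil} kills its remaining coefficients at $R_j$, so $h$ vanishes on $\Pi_j$. By induction it vanishes on $n+1$ planes. Thus $\dot f=0$.

Now let $(f,\rho)$ be very general, and suppose that the single shell $\tilde f\in V$ has the same two moments as $f$. By the above, the equations of even weight have finitely many solutions. So $\tilde f$ is algebraic over the field generated over $\F$ by $f$ and the $\rho_k$ with $k$ even. For odd $k$, the coordinates of $\rho_k$ are algebraically independent over that field. The equation $\rho_k(\tilde f_q\tilde f_{k-q}-f_qf_{k-q})=0$ therefore implies $\tilde f_q\tilde f_{k-q}=f_qf_{k-q}$ on all of $G$. Any two points of $S^2$ lie on a great circle, so
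\[
\tilde f^+(x)\tilde f^-(y)=f^+(x)f^-(y)\qquad(x,y\in S^2).
\]
Hence $\tilde f^+=cf^+$ and $\tilde f^-=c^{-1}f^-$ for a constant $c$. The nonzero second moment $\rho_{2L}(f_L^2)$ gives $c=\pm1$. The nonzero first moment $\rho_0(f_0)$ then gives $c=1$.

Choose $\Delta$ so that $\Delta\ne0$ implies both this uniqueness and the injectivity in \eqref{eq:lin1}. Suppose that $g$ and $\tilde g$ are candidates for any other shell. Then $\rho_k(f_q(g-\tilde g)_{k-q})=0$ for all $k,q$. So $g-\tilde g$ solves \eqref{eq:lin1} and is zero.
\end{proof}

To compare with \cite{SKKLS}, let $\widehat\phi=\sum_{\ell,m}\sum_{s\le S(\ell)}A_{\ell,m,s}F_{\ell,s}(\kappa)Y_\ell^m$. Assume that the $F_{\ell,s}$ are real analytic on an interval and linearly independent for each $\ell$, as prolate and spherical Bessel functions are. If $S\le\min_\ell S(\ell)$, each $\det(F_{\ell,s}(\kappa_t))_{s,t\le S}$ is a nonzero analytic function of the radii. For suitable radii all of them are nonzero, and then the map from $A$ to the $S$ shells is onto $V^S$. A generic condition on $S$ shells is thus a generic condition on $A$. Taking $S=1$, Theorem~\ref{thm:known} gives uniqueness for generic $(A,B)$ whenever $P\ge2L$ and all $S(\ell)\ge1$. The same remark applies to the next theorem.

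\subsection{Unknown, totally non-uniform $\rho$}

The group $\Gamma=\C^*\times\Or(3,\C)$ acts on shells and functionals. An element $(c,Q)$ sends $f$ to $c\,f\circ Q^{-1}$. It sends $\rho$ to $c^{-2}$ times its push-forward under $R\mapsto QR\operatorname{diag}(1,1,\det Q)$. This action preserves the second moment and multiplies the first by $c^{-1}$. So a molecule can be determined at best up to $\Or(3)$.

\begin{theorem}\label{thm:unknown}
There is an absolute constant $C$ such that, for $L\ge13$ and $S\ge C\sqrt L$, there is a nonzero polynomial $\Delta$ on $V^S\times\mathcal B$, homogeneous in $\rho$, with the following property. Suppose that a molecule has shells $f^1,\dots,f^S$ with $\Delta(f^1,\dots,f^S,\rho)\ne0$. If a second molecule, under any probability distribution $\tilde\rho$, has the same first and second moments, then one element $Q\in\Or(3)$ carries the first molecule to the second and $(\rho_k)_k$ to $(\tilde\rho_k)_k$.
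\end{theorem}

The proof rests on two lemmas. The first, proved in Appendix~\ref{app:products}, says that $O(\sqrt L)$ shells already have as many independent products as possible.

\begin{lemma}\label{lem:products}
There is an absolute constant $C_0\ge3$ for which the following holds. Let $L\ge13$ and $S_0\ge C_0\sqrt L$, and fix $R\in G$. For generic $(f^1,\dots,f^{S_0})\in V^{S_0}$, the spaces $\mathcal F_q=\spn\{f^s_q:s\le S_0\}$ satisfy:
\begin{itemize}
\item[(a)] $\sum_q\mathcal F_q\mathcal F_{k-q}=W_k$ for every $|k|\le2L$.
\item[(b)] Let $2\le|k|\le2L-6$. Suppose that $\lambda\in W_k^*$ kills every product $uv$ with $u\in\mathcal F_q$, $v\in\mathcal F_{k-q}$ and $u(R)=v(R)=0$, for all $q$. Then $\lambda(h)=c\,h(R)+\frac{d}{d\tau}h(e^{\tau X}R)|_{\tau=0}$ for some $c\in\C$ and $X\in\mathfrak{so}(3,\C)$.
\end{itemize}
\end{lemma}

The second, proved in Appendix~\ref{app:jac}, gives local uniqueness without using the weights $0$ and $2L$. For $Z=(c,X)$ in the Lie algebra $\C\oplus\mathfrak{so}(3,\C)$, write $(Zf)(x)=cf(x)+df_x(Xx)$. Put $\mathcal K=\{k:2\le|k|\le L+7\}$.

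\begin{lemma}\label{lem:jac}
With $L$ and $S_0$ as above, consider the map
\[
\nu\colon\big((f^s)_{s\le S_0},(\rho_k)_{k\in\mathcal K}\big)\longmapsto\big(\rho_k(f^s_qf^t_{k-q})\big)_{k\in\mathcal K,\ q,\ s,t\le S_0}.
\]
At a generic point, the kernel of its Jacobian is the four-dimensional tangent space to the $\Gamma$-orbit. In particular, every kernel vector has $\dot f^s=Zf^s$ for all $s$, with a single $Z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Take $C=C_0+1$ and $S_0=S-2$. Let $\mathbf x=((f^s)_{s\le S},\rho)$ be very general, and let $\tilde{\mathbf x}=((\tilde f^s)_{s\le S},\tilde\rho)$ be any complex point with the same second moment. Steps 1--4 show that $\tilde{\mathbf x}\in\Gamma\mathbf x$. Let $\mathbf y$ and $\tilde{\mathbf y}$ be the projections of these points to the domain of $\nu$, and let $N$ be the dimension of that domain. Let $\K$ be the algebraic closure of $\F(\mathbf y)$. The coordinates of $f^{S-1},f^S,\rho_0,\rho_{2L}$ are algebraically independent over $\K$.

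\emph{Step 1: we may assume that $\tilde{\mathbf y}$ is defined over $\K$.}
By Lemma~\ref{lem:jac}, the point $\nu(\tilde{\mathbf y})=\nu(\mathbf y)$ has transcendence degree $N-4$ over $\F$, and its fiber has pure dimension $4$. Each $Z\ne0$ acts nontrivially on $V$. So the points whose $S_0$ shells are all killed by some $Z\ne0$ form a variety over $\F$ of codimension at least $S_0-3>4$. It cannot contain $\tilde{\mathbf y}$, whose transcendence degree is at least $N-4$. The orbit $\Gamma\tilde{\mathbf y}$ is therefore four-dimensional, and contains a dense open subset of a component of the fiber. That component is defined over $\K$, so its $\K$-points are dense. Move $\tilde{\mathbf x}$ by $\Gamma$ so that $\tilde{\mathbf y}$ is one of them.

\emph{Step 2: one linear map relates all the shells.}
For $g\in V$ put
\[
E(g)=\big(\rho_k(f^s_qg_{k-q})\big)_{k\in\mathcal K,\ q,\ s\le S_0},
\]
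and define $\tilde E$ in the same way from $\tilde{\mathbf y}$. Both maps are linear and defined over $\K$. If $E(g)=0$, then $\dot f=(g,0,\dots,0)$, $\dot\rho=0$ is a kernel vector in Lemma~\ref{lem:jac}. The corresponding $Z$ kills $f^2,\dots,f^{S_0}$, so $Z=0$ and $g=0$. Thus $E$ is injective.

Equality of second moments gives $E(f^t)=\tilde E(\tilde f^t)$ for every $t\le S$. The subspace $E^{-1}(\operatorname{im}\tilde E)$ is defined over $\K$ and contains $f^S$, so it is all of $V$. Hence $\tilde E$ is also injective, with the same image as $E$. The map $T=\tilde E^{-1}E\in\mathrm{GL}(V)$ is defined over $\K$, and $\tilde f^t=Tf^t$ for all $t$.

\emph{Step 3: $T$ preserves relations among products.}
Let $k\in\{0,2L\}$. Consider a linear relation over $\K$ among the products $\tilde f^s_q\tilde f^t_{k-q}$ with $s,t\le S_0$. The same combination of the $f^s_qf^t_{k-q}$ is killed by $\rho_k$. It is defined over $\K$, so it is zero. The rule $\tilde f^s_q\tilde f^t_{k-q}\mapsto f^s_qf^t_{k-q}$ thus defines a linear map $\sigma_k$ over $\K$ on a subspace of $W_k$. By Lemma~\ref{lem:products}(a) it is onto $W_k$. So $\sigma_k$ is an automorphism of $W_k$, and $\tilde\rho_k=\rho_k\circ\sigma_k$.

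For $g=f^{S-1}$ and $h=f^S$, the moment equations now say that $\rho_k$ kills $\sigma_k((Tg)_q(Th)_{k-q})-g_qh_{k-q}$. Since $g,h,\rho_k$ are algebraically independent over $\K$, we obtain
\begin{equation}\label{eq:sigma}
\sigma_k\big((Tg)_q(Th)_{k-q}\big)=g_qh_{k-q}\qquad\text{for all }g,h\in V,\text{ all }q,\ k\in\{0,2L\}.
\end{equation}
If we move $\tilde{\mathbf x}$ by $\Gamma$, then \eqref{eq:sigma} and $\tilde f^t=Tf^t$ persist for the correspondingly modified $T$ and $\sigma_k$.

\emph{Step 4: $T$ comes from $\Gamma$.}
Up to a fixed nonzero constant, $g_Lh_L$ is the product of the binary forms $g^{(L)}$ and $h^{(L)}$. By \eqref{eq:sigma} with $k=2L$ and $h=g$, if $g^{(L)}=0$ then $(Tg)^{(L)}=0$. So $T$ induces an automorphism of the quotient $H_L$ of $V$. Let $\psi_j$ be the image of $z^j$, viewed as a binary form of degree $2L$. The same identity gives $\psi_{j-1}\psi_{j+1}=\psi_j^2$. Hence $\psi_j=\psi_0(a/b)^j$, where $a,b$ are coprime forms of the same positive degree. As $b^{2L}$ divides $\psi_0$, they are linear, and $\psi_j=c\,a^jb^{2L-j}$. The induced map is therefore a scalar times the action of an element of $\mathrm{SL}(2,\C)$, which acts through $G$. After moving $\tilde{\mathbf x}$ by $\Gamma$, we have $(Tg)^{(L)}=g^{(L)}$ for all $g$.

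By \eqref{eq:CG} and (C1), the products $g_Lh_{-L}$ span $W_0$. So $\sigma_0$ is now the identity, and
\[
(Tg)_q(Th)_{-q}=g_qh_{-q}\qquad(g,h\in V).
\]
Fixing $h$, we get $(Tg)_q=\mu_qg_q$ for a rational function $\mu_q$ on $G$, with $\mu_q\mu_{-q}=1$. Multiplication by $\mu_q$ preserves the finite-dimensional space $\{g_q:g\in V\}$. It has an eigenvector there, so $\mu_q$ is constant. For $q\equiv L$, comparison of level $L$ in \eqref{eq:fq} gives $\mu_q=1$. For $q\equiv L-1$, comparison of level $L-1$ gives $(Tg)^{(L-1)}=\mu_qg^{(L-1)}$. These $\mu_q$ are thus all equal, and their square is $1$. We conclude that $Tg=g^+\pm g^-$, which is the action of an element $(\pm1,\pm I)$ of $\Gamma$. After removing it, $\tilde f^s=f^s$ for all $s$. Lemma~\ref{lem:products}(a) then gives $\tilde\rho_k=\rho_k$ for all $k$.

\emph{Step 5: real molecules.}
Choose $\Delta$ so that $\Delta\ne0$ guarantees the following generic conditions: the fiber of the second moment on the $S$ shells is one $\Gamma$-orbit; $E$ is injective; $\rho_0(f^1_0)\ne0$; and the degree-one components of the $f^s$ span $H_1$. Then some $(c,Q)\in\Gamma$ carries the $S$ shells and $\rho$ to their counterparts. By injectivity of $E$, it also carries every other shell to its counterpart. Both distributions have mass one, so $c^2=1$, and the first moment gives $c=1$. The degree-one component of a real shell is $i$ times a real linear form. Thus $Q$ maps a basis of real linear forms to real linear forms, and $Q\in\Or(3)$.
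\end{proof}

\subsection{Unknown $\rho$ with too few shells}

\begin{theorem}\label{thm:lower}
Consider molecules with exactly $S$ shells, where $1\le S\le\sqrt L-2$. Let the molecule be generic, and let $\rho$ be any continuous, strictly positive probability density. Then every sufficiently close molecule has the same first and second moments under a suitable strictly positive probability density $\tilde\rho$. Moreover, $\tilde\rho-\rho$ has band limit $2L$.
\end{theorem}

\begin{proof}
We claim that, generically, the monomials of degree at most two in the functions $f^s_q$ are linearly independent on $\SO(3)$.

Assume this for the moment. Real shells satisfy $\overline{f_q}=(-1)^qf_{-q}$, so we may pass to $S(2L+1)$ real image coordinates. Let $h_1(f),h_2(f),\dots$ be the monomials of degree at most two in these coordinates, including $1$. Their Gram matrix is invertible at $f$, and so at every nearby $\tilde f$. There is thus a unique function $\tilde\rho=\rho+\sum_ja_jh_j(\tilde f)$ with $\int h_i(\tilde f)\tilde\rho=\int h_i(f)\rho$ for all $i$. The $a_j$ tend to zero as $\tilde f\to f$, so $\tilde\rho>0$ nearby. This proves the theorem.

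For the claim, one complex example suffices, and different weights can be treated separately. Take $f^s=g_s+g_{S+s}$ with $g_a\in H_{\ell_a}$, where $\ell_a=L$ for $a\le S$ and $\ell_a=L-1$ otherwise. Fix a weight $k$ and a pair $a\le b$ with $\ell_a+\ell_b\equiv k$. Up to nonzero constants, this pair contributes the monomials $g_a[q]g_b[k-q]$, for $N\le\min(\ell_a,\ell_b)+1$ values of $q$. There are $N$ distinct monomials if $a<b$, and $\lceil N/2\rceil$ if $a=b$.

By \eqref{eq:CG} and (C2), for each $i<N$ some combination of these monomials equals $\pi_i(g_a\otimes g_b)[k]$ plus lower levels. Keeping only even $i$ when $a=b$, we obtain as many combinations as monomials. Their leading levels are at least $L-1$, as are those of the linear monomials $g_a[k]$, whereas the constant has level $0$. It therefore suffices that, for each $p\ge L-1$, the following vectors in $H_p$ be independent:
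\begin{itemize}
\item the $g_a$ with $\ell_a=p$;
\item the $\pi_i(g_a\otimes g_b)$ with $a\le b$, $\ell_a+\ell_b\equiv k$ and $0\le i=\ell_a+\ell_b-p\le\min(\ell_a,\ell_b)$, where $i$ is even if $a=b$.
\end{itemize}
These are finitely many open conditions, so we may treat one pair $(k,p)$ at a time. The list has at most $S^2+2S$ members.

Choose the $g_b$ successively, keeping those of equal degree independent. Let $g\in H_\ell$ be the next one, and let $M$ be the span of the vectors already listed. The earlier forms to be paired with $g$ have a common degree; let $\Phi$ be their span, so $\dim\Phi\le S$. A new dependence has the form
\begin{equation}\label{eq:dep}
\pi_i(u\otimes g)+cg+c'\pi_i(g\otimes g)\in M,\qquad u\in\Phi,\quad(u,c,c')\ne0,
\end{equation}
where terms absent from the list are omitted.

If $(u,c)\ne0$, the map $g\mapsto\pi_i(u\otimes g)+cg$ has rank at least $L$. This is clear for $u=0$. For any $u\ne0$, (C1) shows that it is an ordinary differential operator of order exactly $i\le\ell$; note that $i>0$ if the term $cg$ is present. Its kernel has dimension at most $i$, so its rank is at least $\ell+1\ge L$.

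Letting $(u,c)$ vary projectively, the $g$ that satisfy \eqref{eq:dep} with $c'=0$ form a set of codimension at least $L-\dim M-S$. Otherwise we may take $c'=1$. Then $\pi_i$ is symmetric, and $v=g+u/2$ satisfies $\pi_i(v\otimes v)+cv\in M$. At any solution $(v,c)$ with $v\ne0$, these equations have Jacobian rank at least $L-\dim M$, by the same rank bound. Allowing for $c$ and $u$, the corresponding $g$ form a set of codimension at least $L-\dim M-S-1$. The case $v=0$ gives only $g\in\Phi$. Since $\dim M+S+1\le S^2+3S+1<L$, some $g$ avoids all these sets.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

For generic distributions on $\SO(3)$, the number of shells needed for uniqueness from two moments is $1$ when the distribution is known and $\Theta(\sqrt L)$ when it is not. The rank hypothesis of \cite{SKKLS} is thus not needed for identifiability. The growth with $L$ in the unknown case is caused by the projection, since it is absent in \cite{BEKKS}.

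Dependence of $\rho$ on the in-plane angle is essential here. An in-plane uniform distribution has $\rho_k=0$ for $k\ne0$. The moments of $S$ shells then have at most $LS^2+S(S+1)/2+S$ distinct nonzero entries. For $S\le L$ this is less than the number $S(L+1)^2$ of unknowns, so uniqueness fails even if $\rho$ is known.

Two questions remain open. Our constant $C$ is large, and we do not determine the best one. We also do not know whether the moments can be inverted stably in polynomial time with so few shells.

\begin{thebibliography}{99}
\bibitem{BBEKKS} A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon, Provable method of moments for cryo-EM, arXiv:2610.17892 (2026).
\bibitem{BEKKS} T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon, Provable orbit recovery over SO(3) from the non-uniform second moment, arXiv:2602.20590 (2026).
\bibitem{BKKMS} T. Bendory, Y. Khoo, J. Kileel, O. Mickelin and A. Singer, Autocorrelation analysis for cryo-EM with sparsity constraints, \emph{Proc. Natl. Acad. Sci. USA} 120 (2023).
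\bibitem{FLSWX} Z. Fan, R. R. Lederman, Y. Sun, T. Wang and S. Xu, Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM, \emph{Ann. Statist.} 52 (2024).
\bibitem{Hir} A. Hirschowitz, La m\'ethode d'Horace pour l'interpolation \`a plusieurs variables, \emph{Manuscripta Math.} 50 (1985).
\bibitem{Kam} Z. Kam, The reconstruction of structure from electron micrographs of randomly oriented particles, \emph{J. Theoret. Biol.} 82 (1980).
\bibitem{KMSX} J. Kileel, O. Mickelin, A. Singer and S. Xu, Two datasets are better than one: method of double moments for 3-D reconstruction in cryo-EM, arXiv:2511.07438 (2025).
\bibitem{Olv} P. J. Olver, \emph{Classical Invariant Theory}, Cambridge University Press, 1999.
\bibitem{Roh} H. Rohrbach, Ein Beitrag zur additiven Zahlentheorie, \emph{Math. Z.} 42 (1937).
\bibitem{SKKLS} N. Sharon, J. Kileel, Y. Khoo, B. Landa and A. Singer, Method of moments for 3-D single particle \emph{ab initio} modeling with non-uniform distribution of viewing angles, \emph{Inverse Problems} 36 (2020); arXiv:1907.05377.
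\bibitem{Tan} S. Tanigawa, Sufficient conditions for the global rigidity of graphs, \emph{J. Combin. Theory Ser. B} 113 (2015).
\bibitem{vH} M. van Heel, Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction, \emph{Ultramicroscopy} 21 (1987).
\end{thebibliography}

\appendix

\section{Spanning by products of image coefficients}\label{app:products}

We prove Lemma~\ref{lem:products}. Replacing each $f^s$ by $f^s\circ R$ and using $w$, we may assume $R=I$ and $k\ge0$.

Let $\mathcal P$ be the span of the products in (b). It is killed by evaluation at $I$ and by the derivatives at $I$ along the two ladder operators. These three functionals are independent, as one sees on $U^k_{k,k}$, $U^k_{k-1,k}$ and $U^{k+1}_{k+1,k}$. So (b) follows if $\mathcal P$ has codimension at most $3$ in $W_k$.

Suppose that some generator of $\mathcal F_q$ is nonzero at $I$. Then the elements of $\mathcal F_q$ vanishing at $I$ are spanned by the $u(I)v-v(I)u$, with $u,v$ generators. Both (a) and (b) thus follow from rank lower bounds for vectors that depend polynomially on the generators. Such bounds are open conditions and are unaffected by rescaling generators. It suffices to verify them for limits of rescaled generators along one family of shells. Adding further shells does no harm.

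\subsection{A family of $O(\sqrt L)$ shells}
Intervals below consist of integers. Put $r=\lceil\sqrt L\,\rceil$. Let $\mathcal L$ consist of $L$ and all numbers $a2^j\le L$ with $1\le a\le7$, $j\ge0$. For $0\le\ell\le L$ and $\ell'\in\mathcal L$, define
\begin{align*}
I_\ell&=\{x\in[0,2\ell]:\min(x,2\ell-x)\le3r\},\\
J_{\ell'}&=\begin{cases}[0,2\ell'],&\ell'<5r,\\
\{y\in[0,2\ell']:\min(y,2\ell'-y)\le2\text{ or }r\mid y\},&\ell'\ge5r.\end{cases}
\end{align*}
Take the shells $Y_{\ell'}^{\ell'-y}$ with $\ell'\in\mathcal L$ and $y\in J_{\ell'}$. We have $|J_{\ell'}|=O(\ell')$ in the first case and $O(\ell'/r)$ in the second. As $\mathcal L$ is a union of boundedly many geometric progressions, this gives $O(r)$ shells. Take also the $8(3r+1)$ shells
\[
\sum_{\substack{x/2\le\ell\le L\\ \ell\equiv a\ (\mathrm{mod}\ 4)}}\varepsilon^\ell\,Y_\ell^{\pm(\ell-x)},\qquad a\in[0,3],\quad x\in[0,3r].
\]
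As $\varepsilon\to0$, the smallest degree present in \eqref{eq:fq} dominates. So the limits of the rescaled generators of $\mathcal F_q$ include
\begin{equation}\label{eq:gens}
\begin{aligned}
&U^\ell_{\ell-x,q}&&\text{for }\ell\in\{|q|,|q|+2\},\ \ell\le L,\ x\in I_\ell,\\
&U^{\ell'}_{\ell'-y,q}&&\text{for }\ell'\in\mathcal L,\ \ell'\ge|q|,\ \ell'\equiv q,\ y\in J_{\ell'}.
\end{aligned}
\end{equation}
Among them is $U^{|q|}_{q,q}$, which equals $1$ at $I$. From now on $\mathcal F_q$ denotes the span of \eqref{eq:gens}.

Split each $p\in[2,2L]$ as $p=\ell+\ell'$, as follows. If $p\in\{2,2L\}$, let $\ell'=p/2$. Otherwise let $\ell'$ be the least element of $\mathcal L$ exceeding $p/2$. For $p=3,\dots,7$ this gives
\[
(\ell,\ell')=(1,2),\ (1,3),\ (2,3),\ (2,4),\ (3,4).
\]
From $4$ on, consecutive elements of $\mathcal L$ have ratio at most $5/4$. So $1<\ell'/\ell\le5/3$ for $8\le p<2L$. In all cases $1\le\ell\le\ell'\le3\ell$. We claim:
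\begin{equation}\label{eq:sumset}
\#\{(x,y)\in I_\ell\times J_{\ell'}:x+y=e\}\ \ge\ \min(3,\,e+1,\,2p-e+1)\qquad(0\le e\le2p).
\end{equation}
If $2\ell<3r$, both sets are full intervals and this is clear. Otherwise $[0,3r]\subset I_\ell$. For $e\le3r$, take $y\in\{0,1,2\}$ with $y\le e$. For $3r<e\le2\ell'$, take for $y$ the multiples of $r$ in $[e-3r,e]$. The same argument from the other end covers $e\ge2\ell$. Since $\ell\le\ell'$, every $e$ is covered.

Suppose that the factors in
\begin{equation}\label{eq:prods}
U^\ell_{\ell-x,q}\,U^{\ell'}_{\ell'-y,q'},\qquad x+y=e,\quad q+q'=k,
\end{equation}
are available in \eqref{eq:gens}. Each such product is a combination of the $U^j_{p-e,k}$ with $j\le p$, and its coefficient at level $p$ is nonzero. If $q\ell'\ne q'\ell$, then by (C1) and (C2) any two products with the same $e$ have independent pairs of coefficients at levels $p$ and $p-1$. For $e=0$ and $e=2p$ there is no term at level $p-1$.

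\subsection{Proof of part (a)}
Let $p\equiv k$ with $\max(k,2)\le p\le p_k$. Take $q=\ell$ and $q'=k-\ell$. Then $|q'|\le\ell'$ and $q'\equiv\ell'$, so the products \eqref{eq:prods} are available. Also $q\ell'-q'\ell=\ell(p-k)$. By \eqref{eq:sumset}, for $p>k$ they span levels $p$ and $p-1$ modulo lower levels, and for $p=k$ they span level $k$. If $k\in\{0,1\}$, level $k$ is spanned by the products $U^k_{m,k}\cdot1$. Induction on the level proves (a).

\subsection{Proof of part (b)}
Let $2\le k\le2L-6$. In \eqref{eq:gens}, replace each $U^j_{q,q}$ with $j>|q|$ by $U^j_{q,q}-U^{|q|}_{q,q}$. This does not change the top two levels of any product \eqref{eq:prods}. Now every generator vanishes at $I$, except $U^{|q|}_{q,q}$. We go through the levels $p\equiv k$.

\emph{Case $p\ge k+4$.} Here $p\ge6$, so $\ell\ge2$. Take $q=\ell-2$ and $q'=k-q$. Then $\ell'-q'=p-k-2>0$ and $\ell'+q'>0$, so all the products \eqref{eq:prods} are available and lie in $\mathcal P$. The equality $q\ell'=q'\ell$ would mean that $\ell'/\ell$ is the integer $(p-k-2)/2$. But $\ell'/\ell$ is an integer only for $p=6$ and $p=2L$. For $p=6$ it is $2$, while $(p-k-2)/2=1$. For $p=2L$ it is $1$, while $(p-k-2)/2\ge2$. Hence $\mathcal P$ spans levels $p$ and $p-1$ modulo lower levels.

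\emph{Case $p=k+2$.} Take $q=\ell$ and $q'=\ell'-2\ge0$, so that $q\ell'\ne q'\ell$. The products with $x\ge1$ lie in $\mathcal P$. By \eqref{eq:sumset}, there are at least two of them for $2\le e\le2p-1$, and one for each of $e=1$ and $e=2p$. Here we use that $x=0$ cannot occur when $e\ge2p-1$. In levels $k+2$ and $k+1$ we thus miss at most one dimension at $e=1$, and the function $U^{k+2}_{k+2,k}$ at $e=0$.

That function does lie in $\mathcal P$. Return to $p=k+4$, where $q=\ell-2$ and $q'=\ell'-2$, and take $e=2$. The three products lie in the span of $U^j_{k+2,k}$, $j=k+2,k+3,k+4$. Those with $(x,y)=(0,2)$ and $(2,0)$ are independent. Each of their factors vanishes to order at least two at $I$, so they vanish to order at least four. For $(x,y)=(1,1)$, both factors vanish to order exactly one. The three products are therefore independent and span this three-dimensional space.

\emph{Case $p=k$.} Take $q=\ell$ and $q'=\ell'$. The products with $x,y\ge1$ lie in $\mathcal P$. By \eqref{eq:sumset} there is one for each $e\ge2$. So we miss at most two dimensions in level $k$.

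Altogether $\mathcal P$ has codimension at most $3$. \qed

\section{The Jacobian of the second moment}\label{app:jac}

We prove Lemma~\ref{lem:jac}. The map $\nu$ is $\Gamma$-invariant and generic orbits have dimension $4$. It suffices to find one point at which the Jacobian has nullity at most $4$. Its kernel is given by
\begin{equation}\label{eq:lin2}
\dot\rho_k(f^s_qf^t_{k-q})+\rho_k(\dot f^s_qf^t_{k-q}+f^s_q\dot f^t_{k-q})=0\qquad(k\in\mathcal K).
\end{equation}
By Lemma~\ref{lem:products}(a), $\dot f$ determines $\dot\rho$. So we only need to show that $\dot f^s=Zf^s$ for a single $Z$. We take the shells generic, and each $\rho_k$ to be zero or evaluation at a fixed point of $G$. Only finitely many points are used, so Lemma~\ref{lem:products}(b) holds at all of them. It covers every $k\in\mathcal K$, because $L+7\le2L-6$.

\subsection{Two consecutive weights at one rotation}
Fix one of these points $R$, and put $a_q=(f^s_q(R))_s\in\C^{S_0}$, which is nonzero for $|q|\le L$. For $Z=(c,X)$, expand $R^{-1}XR$ in the generator of in-plane rotations and the two ladder operators, with suitably normalized coordinates $\theta,\theta_+,\theta_-$. Then
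\begin{equation}\label{eq:Z}
\big((Zf^s)_q(R)\big)_s=(c+\theta q)\,a_q+\theta_+a_q^++\theta_-a_q^-,
\end{equation}
where $a_q^\pm$ are the ladder derivatives of $a_q$. For $|q|\le L-2$, the vectors $a_q,a_q^+,a_q^-$ are generically independent. To see this, take three shells with $f\circ R=Y^m_{|q|+2}$, $m=q,q\pm1$. Consequently:
\begin{itemize}
\item[($*$)] If \eqref{eq:Z} vanishes at $q$ and $q+1$, where $|q|\le L-2$, then $Z=0$.
\end{itemize}

Suppose that $k=2b>0$ and that $\rho_k,\rho_{k+1}$ are both evaluation at $R$. We claim that \eqref{eq:lin2} implies, for some $Z$,
\begin{equation}\label{eq:block}
\dot f^s_q(R)=(Zf^s)_q(R)\qquad\text{for all }s\text{ and }2b-L\le q\le L.
\end{equation}
Taking linear combinations of \eqref{eq:lin2} in $s$ and in $t$, we see that $\dot\rho_k$ kills the products in Lemma~\ref{lem:products}(b). By that lemma and the product rule, there is a $Z$ such that the vectors $d_q=((\dot f^s-Zf^s)_q(R))_s$ satisfy
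\[
d_q\otimes a_{k-q}+a_q\otimes d_{k-q}=0\qquad(k-L\le q\le L).
\]
Hence $d_q=e_qa_q$ for scalars with $e_q+e_{k-q}=0$. Weight $k+1$ likewise gives $Z'$ and scalars with $e'_q+e'_{k+1-q}=0$ for $k+1-L\le q\le L$. Comparison at $q=L-2$ shows that $Z-Z'$ has $\theta_+=\theta_-=0$. By \eqref{eq:Z}, $e_q-e'_q$ is then affine in $q$, so $e_q+e_{k+1-q}$ is constant. Subtracting $e_q+e_{k-q}=0$, we find that $e_{q+1}-e_q$ is constant for $k-L\le q<L$. So $e_q$ is affine in $q$ and can be absorbed into the coordinates $c,\theta$ of $Z$. This proves \eqref{eq:block}.

Since $f_{-q}(Rw)=f_q(R)$, the same conclusion holds if instead $\rho_{-2b}$ and $\rho_{-2b-1}$ are evaluation at $Rw$. Thus each $b$ with $1\le b\le\lfloor L/2\rfloor+3$ can be used \emph{twice}, giving \eqref{eq:block} at two rotations of our choice.

\subsection{From rotations to the whole molecule}
Choose $R_*\in G$ such that the plane $\Pi_*=\spn(R_*\xi,R_*\eta)$ does not contain $\eta$. Use $b=4$ at $R_0$ and $R_0w$, use $b=5$ at $R_1$ and $R_1w$, and use $b=6$ at $R_*$ and $R_*w$. For $2\le j\le L$, use at $R_j$ the value
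\[
b_j=\begin{cases}\lfloor j/2\rfloor,&j\le7,\\ \lfloor j/2\rfloor+3,&j\ge8.\end{cases}
\]
No value is used more than twice, and $1\le b_j\le j-1$. Set the unused $\rho_k$ to zero.

Let $R\in\{R_0,R_1,R_*\}$. Equation \eqref{eq:block} at $R$ covers $q\ge2b-L$, and at $Rw$ it covers the coefficients at $R$ with $q\le L-2b$. As $L\ge13$, both ranges contain $0$ and $1$, so the two elements $Z$ agree by ($*$). By \eqref{eq:plane}, there are $Z_0,Z_1,Z_*$ such that both homogeneous parts of $\dot f^s-Z_if^s$ vanish on $\Pi_i$, for $i\in\{0,1,*\}$ and all $s$. Subtracting a tangent vector to the orbit, we may assume $Z_0=0$.

Let $v$ span the intersection of two of these planes, and let $(c,X)$ be the difference of their $Z_i$. By Euler's identity, the differential at $v$ of each $(f^s)^+$ kills $Xv+cv/L$. That of each $(f^s)^-$ kills $Xv+cv/(L-1)$. For generic shells, both families of differentials span the dual of $\C^3$. So $c=0$ and $Xv=0$.

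We may therefore write $Z_i=(0,X_i)$ with $X_ix=\omega_i\times x$. The vectors $\omega_1$, $\omega_*$ and $\omega_1-\omega_*$ lie on the lines $\Pi_0\cap\Pi_1$, $\Pi_0\cap\Pi_*$ and $\Pi_1\cap\Pi_*$, respectively. These lines are independent, because the three planes meet only in $0$. Hence $\omega_1=\omega_*=0$, and both parts of each $\dot f^s$ vanish on $\Pi_0$ and $\Pi_1$.

Suppose that they vanish on $\Pi_0,\dots,\Pi_{j-1}$, where $2\le j\le L$. By \eqref{eq:pencil}, $\dot f^s_q(R_j)=0$ for $q\le2j-L-1$. This range and the range of \eqref{eq:block} at $R_j$ share the indices $2b_j-L$ and $2b_j-L+1$, and $|2b_j-L|\le L-2$. By ($*$), the element $Z$ in \eqref{eq:block} is zero. The two ranges cover all $q$, so both parts of $\dot f^s$ vanish on $\Pi_j$. By induction they vanish on $L+1$ planes, and $\dot f^s=0$ for all $s$. \qed

\end{document}
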